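# Sharp Worst-Case and Average Rates of a Shrinking Extragradient Method for Split Equilibrium and Fixed Point Problems under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the speed of a shrinking extragradient algorithm for split equilibrium and fixed point problems with pseudomonotone bifunctions and nonexpansive mappings. The algorithm stores two half-spaces per iteration and may use inertia in every second iteration. We assume that the variable lies in $\mathbb R^d$ and that a Lipschitz residual in the second space, together with the other residuals, satisfies a linear error bound. For $d\ge3$, the worst-case number of iterations needed to come within $\varepsilon$ of the solution set has exact order $\varepsilon^{-\gamma_d}$, where $\gamma_d=1-2^{-(d-2)/2}$ for even $d$ and $\gamma_d=1-3\cdot2^{-(d+1)/2}$ for odd $d$. If the anchor is drawn uniformly from a ball, the expected number is only $O(\log(1/\varepsilon))$, whatever the shape of the solution set. If that set is semialgebraic, convergence is R-linear for almost every anchor. The constants depend on the dimension, and the slow instances depend on $\varepsilon$.

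**MSC:** 47H09; 47J25; 52A27; 65K15; 90C33

**Keywords:** split equilibrium problems; split fixed point problems; pseudomonotone bifunction; shrinking method; error bound; iteration complexity

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T$ be a nonexpansive mapping with fixed point set $F(T)$. Mann's iteration [1] converges only weakly in general. Takahashi et al. [2] obtained strong convergence by projecting one point $a$, the *anchor*, onto a decreasing sequence of sets:

$$\begin{cases}C_1=C,\quad x_k=P_{C_k}(a),\\ y_k=\alpha_kx_k+(1-\alpha_k)Tx_k,\\ C_{k+1}=\{x\in C_k:\|y_k-x\|\le\|x_k-x\|\}.\end{cases}\tag{1.1}$$

The equilibrium problem [3] for a bifunction $f$ asks for $p\in C$ with $f(p,y)\ge0$ for all $y\in C$. Its solution set is denoted by $EP(f,C)$. Tran et al. [4] solved it for pseudomonotone $f$ by an extragradient method, which Hieu et al. [5] combined with inertia and with the shrinking step.

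Dinh et al. [6] coupled two such problems through a bounded linear operator $A$. Their split equilibrium and fixed point problem is to find a point of

$$\Omega=\{p\in EP(f,C)\cap F(T):\ Ap\in EP(g,Q)\cap F(S)\}.\tag{1.2}$$

In 2022, Petrot and Khonchaliew [7] proposed the shrinking inertial extragradient method (SIEM) for (1.2), with both bifunctions pseudomonotone. From an inertial point $w_k$, it computes a point $s_k$ using $f$ and $T$, then a point $t_k$ using $g$ and $S$, and sets

$$C_{k+1}=\{x\in C_k:\|x-t_k\|\le\|x-s_k\|\le\|x-w_k\|\}.\tag{1.3}$$

As in [6], two half-spaces, or *cuts*, are stored in each iteration.

These papers give no rate of convergence, although the experiments of [7] in $\mathbb R^5$ stop after a few dozen iterations. The best general rate known to us is due to Pang [8, Theorem 4.8]. Under a linear error bound, he proved $\|x_k-P_\Omega(a)\|=O(k^{-1/2})$ for Haugazeau's method, and his argument also applies when all cuts are kept. Linear rates are known for particular cutting-plane schemes under further hypotheses, see [9]. It is natural to ask whether storing all cuts gives linear convergence in finite dimensions.

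In this paper, we answer this question for SIEM in $\mathbb R^d$ under the error bound condition (E) of Section 3. We check the stepsizes before a cut is stored, and we allow inertia in every second iteration, as in [10]. The answer depends on the anchor. For $d\ge3$, put

$$\gamma_d=\begin{cases}1-2^{-(d-2)/2},&d\text{ even},\\ 1-3\cdot2^{-(d+1)/2},&d\text{ odd}.\end{cases}\tag{1.4}$$

For every anchor, $O(\varepsilon^{-\gamma_d})$ iterations suffice to come within $\varepsilon$ of $\Omega$, and the error $\|x_k-P_\Omega(a)\|$ is $O(k^{-1/(2\gamma_d)})$. Both exponents are optimal over the class of problems.

| $d$ | 3 | 4 | 5 | 6 | 7 | $d\to\infty$ |
|---|---|---|---|---|---|---|
| iterations | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-5/8}$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-13/16}$ | $\varepsilon^{-1}$ |
| error | $k^{-2}$ | $k^{-1}$ | $k^{-4/5}$ | $k^{-2/3}$ | $k^{-8/13}$ | $k^{-1/2}$ |

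For a random anchor, on the other hand, the expected number of iterations is $O(\log(1/\varepsilon))$. This needs no smoothness, curvature or nondegeneracy of $\Omega$. The upper bounds use only the depth of the cuts, so they apply to other shrinking methods as well.

The proofs borrow ideas from the approximation of convex bodies: Dudley's packing along normals [11], Macbeath regions and cap coverings [12, 13], and their relation to polar bodies [14]. We prove the versions that we need.

This paper is organized as follows. Section 2 collects the tools. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin and $|X|$ for the volume of $X$. The polar of $X$ is $X^\circ=\{\zeta:\langle\zeta,x\rangle\le1,\ \forall x\in X\}$.

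Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We consider the following assumptions on $f:H\times H\to\mathbb R$:

- (A1) $f$ is continuous in each variable;
- (A2) $f(x,\cdot)$ is convex and $f(x,x)=0$, for each $x\in H$;
- (A3) $f$ is pseudomonotone on $C$: if $x,y\in C$ and $f(x,y)\ge0$, then $f(y,x)\le0$;
- (A4) there are $c_1,c_2>0$ such that $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in H$.

Under (A1)–(A3), the set $EP(f,C)$ is closed and convex, see [4]. So is the fixed point set of a nonexpansive mapping. For $\lambda>0$, put

$$\pi^f_\lambda(x,w)=\arg\min\{\lambda f(x,y)+\tfrac12\|y-w\|^2:y\in C\},\qquad r_f(x)=\|x-\pi_1^f(x,x)\|.$$

**Lemma 2.1.** *Let $f$ satisfy* (A1) *and* (A2)*, and let $y_\lambda=\pi_\lambda^f(x,w)$. Then*

(i) $\langle w-y_\lambda,y-y_\lambda\rangle\le\lambda[f(x,y)-f(x,y_\lambda)]$ *for all $y\in C$;*

(ii) $\|w-y_1\|\le\max\{1,1/\lambda\}\|w-y_\lambda\|$.

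*Proof.* Part (i) is the optimality condition, see [15]. Applying it to $y_\lambda$ and to $y_1$, and using the Cauchy–Schwarz inequality, gives
$$(\|w-y_\lambda\|-\|w-y_1\|)(\|w-y_\lambda\|/\lambda-\|w-y_1\|)\le0.$$
This implies (ii). ∎

**Lemma 2.2** (John [16]). *For each compact convex set $X\subset\mathbb R^m$ with nonempty interior, there are a point $c$ and an ellipsoid $E$ centered at $0$ with $c+E\subset X\subset c+mE$.*

**Lemma 2.3** (Hilbert's curve, see [17]). *If $n$ is a power of $2$, then $\{0,\dots,n-1\}^2$ has an enumeration $e(0),\dots,e(n^2-1)$, from $(0,0)$ to $(n-1,0)$, with $\|e(i)-e(i')\|^2\le20|i-i'|$.*

Indeed, successive groups of $4^s$ indices fill adjacent squares of side $2^s$.

**Lemma 2.4** (Tarski–Seidenberg, see [18]). *A subset of $\mathbb R$ defined by a first-order formula in semialgebraic sets is a finite union of points and intervals.*

## 3. Main Results

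Let $H_1=\mathbb R^d$, and let $H_2$ be a real Hilbert space. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. Throughout this section:

- $f$ and $g$ satisfy (A1)–(A4) with respect to $C$ and $Q$, respectively;
- $T:H_1\to H_1$ and $S:H_2\to H_2$ are nonexpansive;
- $A:H_1\to H_2$ is a nonzero linear operator, and $\Omega\ne\emptyset$.

The notations $\pi^g_\mu$ and $r_g$ refer to $Q$. We fix a closed ball $\mathbb B$ of radius $R$ centered at a point of $\Omega$, and we assume the following.

**(E)** The function $r_g$ is Lipschitz continuous, and there is $\kappa_0>0$ such that
$$\operatorname{dist}(x,\Omega)\le\kappa_0\big(r_f(x)+\|x-Tx\|+r_g(Ax)+\|Ax-SAx\|\big),\quad\forall x\in C\cap\mathbb B.$$

The first requirement holds when $g(u,v)=\langle G(u),v-u\rangle$ with $G$ Lipschitz. By Robinson's theorem [19] and compactness, (E) holds on every such ball for finite-dimensional affine variational inequalities on polyhedra with piecewise affine $T$ and $S$.

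**Algorithm 1**

**Initialization.** Choose $\lambda_0,\mu_0>0$, $\beta\in(0,1)$, $\eta\in(0,1/\|A\|^2)$ and $\{\alpha_k\}\subset[0,\bar\alpha]$ with $\bar\alpha<1$. Choose $\{\theta_k\}\subset[-1,1]$ with $\theta_k=0$ for even $k$. Pick $a\in\mathbb B$ and $x_0\in C$. Set $C_1=C$, $x_1=P_C(a)$ and $k=1$.

**Step 1.** Compute $w_k=x_k+\theta_k(x_k-x_{k-1})$.

**Step 2.** Let $\lambda_k$ be the first of $\lambda_{k-1},\lambda_{k-1}/2,\dots$ for which $y_k=\pi^f_{\lambda_k}(w_k,w_k)$ and $z_k=\pi^f_{\lambda_k}(y_k,w_k)$ satisfy
$$2\lambda_k[f(w_k,z_k)-f(w_k,y_k)-f(y_k,z_k)]\le\beta(\|w_k-y_k\|^2+\|y_k-z_k\|^2).\tag{3.1}$$

**Step 3.** Compute $s_k=\alpha_kz_k+(1-\alpha_k)Tz_k$.

**Step 4.** Repeat Step 2 with $g$, $As_k$, $\mu_{k-1}$ in place of $f$, $w_k$, $\lambda_{k-1}$. This gives $\mu_k$, $u_k=\pi^g_{\mu_k}(As_k,As_k)$ and $v_k=\pi^g_{\mu_k}(u_k,As_k)$.

**Step 5.** Compute $t_k=P_C(s_k+\eta A^*(Sv_k-As_k))$.

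**Step 6.** Define $C_{k+1}$ by (1.3), and put $x_{k+1}=P_{C_{k+1}}(a)$. Increase $k$ by one and go to Step 1.

**Remark 3.1.** If $a\in C$ and the first trial stepsizes always pass the tests, Algorithm 1 produces the same iterates as SIEM. In [7], a stepsize is reduced only after its cut has been stored, and such a cut can remove $\Omega$ permanently. For example, take $C=Q=\mathbb R$, $f(x,y)=x(y-x)$, $g=0$, $A=S=T=I$, $x_0=x_1=1$ and first stepsize $2$. Then $\Omega=\{0\}$, but SIEM gives $C_2=[2,\infty)$. Test (3.1) prevents this.

Put $D=\operatorname{dist}(a,\Omega)$, $x^*=P_\Omega(a)$ and
$$N(\varepsilon)=\min\{k\ge1:\operatorname{dist}(x_k,\Omega)\le\varepsilon\}.$$
In the next two theorems, $K$ depends only on $d$ and on the constant $\kappa$ of Lemma 3.4.

**Theorem 3.2.** *Suppose that the above assumptions hold and $d\ge3$. Then, for every anchor $a\in\mathbb B\setminus\Omega$, all $0<\varepsilon\le D$ and all $k\ge1$,*
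$$N(\varepsilon)\le K(D/\varepsilon)^{\gamma_d},\qquad\|x_k-x^*\|\le KD\,k^{-1/(2\gamma_d)}.$$

**Theorem 3.3.** *Suppose that the above assumptions hold and $d\ge1$. The following statements are true even if $x_0$, $\{\alpha_k\}$ and $\{\theta_k\}$ depend on $a$.*

(i) *For $0<\varepsilon\le R$, the number $N(\varepsilon)$ is bounded by a measurable function of $a$ whose mean over $\mathbb B$ is at most $K\log(2R/\varepsilon)$.*

(ii) *For almost every $a\in\mathbb B$ and every $q>1$, we have $\|x_k-x^*\|\le\exp(-k/(\log k)^q)$ for all large $k$.*

(iii) *If $\Omega$ is semialgebraic, then $x_k\to x^*$ R-linearly for almost every $a\in\mathbb B$.*

We first extract the one property of the algorithm that both proofs use.

**Lemma 3.4.** *Algorithm 1 is well defined, and $\Omega\subset C_k$ for all $k$. There is $\kappa\ge1$ such that*
$$\operatorname{dist}(x_k,\Omega)\le\kappa\operatorname{dist}(x_k,C_{k+1})\quad\text{for all even }k.\tag{3.2}$$
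*It depends only on the constants in* (A4) *and* (E)*, and on $\|A\|,\lambda_0,\mu_0,\beta,\eta,\bar\alpha$.*

*Proof.* By (A4), test (3.1) is passed once the stepsize is at most $\beta/(2\max\{c_1,c_2\})$. Hence the searches terminate, and $\lambda_k,\mu_k$ are bounded away from zero.

Let $p\in\Omega$. Lemma 2.1(i) and (A3) give
$$\langle w_k-z_k,p-z_k\rangle\le-\lambda_kf(y_k,z_k),$$
$$\langle w_k-y_k,z_k-y_k\rangle\le\lambda_k[f(w_k,z_k)-f(w_k,y_k)].$$
Adding these and using (3.1), we get
$$\|z_k-p\|^2\le\|w_k-p\|^2-(1-\beta)(\|w_k-y_k\|^2+\|y_k-z_k\|^2).$$
The same inequality holds with $As_k,u_k,v_k,Ap$ in place of $w_k,y_k,z_k,p$. Moreover, $\|s_k-p\|\le\|z_k-p\|$. Expanding the square in Step 5 and using the nonexpansivity of $P_C$ and $S$ gives
$$\begin{aligned}\|t_k-p\|^2\le{}&\|s_k-p\|^2-\eta(1-\eta\|A\|^2)\|Sv_k-As_k\|^2\\&+\eta(\|v_k-Ap\|^2-\|As_k-Ap\|^2).\end{aligned}$$
Thus $p\in C_{k+1}$ by induction. Also, for a constant $c>0$,
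$$c\,e_k^2\le\|w_k-p\|^2-\|t_k-p\|^2,$$
where $e_k$ is the largest of $\|w_k-y_k\|$, $\|y_k-z_k\|$, $\|As_k-u_k\|$, $\|u_k-v_k\|$ and $\|Sv_k-As_k\|$. The sets $C_k$ are closed and convex. Since $P_{C_k}$ fixes the center of $\mathbb B$, we have $x_k\in C\cap\mathbb B$.

Now let $k$ be even, so that $w_k=x_k$. Put $\delta=\operatorname{dist}(x_k,\Omega)$ and $\rho=\operatorname{dist}(x_k,C_{k+1})\le\delta$. By (1.3), both $\|x_k-s_k\|$ and $\|x_k-t_k\|$ are at most $2\rho$. Taking $p=P_\Omega(x_k)$, we obtain $c\,e_k^2\le4\rho\delta$.

Each residual in (E) is $O(\rho+e_k)$. For $r_f(x_k)$ and $r_g(Ax_k)$, this follows from Lemma 2.1(ii) and the Lipschitz continuity of $r_g$. For the other two, it follows from
$$\|x_k-Tx_k\|\le\frac{\|s_k-z_k\|}{1-\bar\alpha}+2\|x_k-z_k\|,$$
$$\|Ax_k-SAx_k\|\le\|v_k-Sv_k\|+2\|Ax_k-v_k\|.$$
Hence (E) gives $\delta=O(\sqrt{\rho\delta})$, which is (3.2). ∎

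From now on in this section, we use only (3.2) and the fact that $x_k=P_{C_k}(a)$ for decreasing closed convex sets containing $\Omega$. Write $\delta_k=\operatorname{dist}(x_k,\Omega)$. For $j>k$, the projection inequality gives
$$\|x_j-x_k\|^2\le\|x_j-a\|^2-\|x_k-a\|^2.\tag{3.3}$$
Since $D-\delta_k\le\|x_k-a\|\le D$ and $\|x_k-a\|$ is nondecreasing, it also gives
$$\|x^*-x_k\|^2\le D^2-\|x_k-a\|^2\le2D\min_{j\le k}\delta_j.\tag{3.4}$$

For $\delta>0$, let
$$I_\delta=\{k\text{ even}:\delta<\delta_k\le2\delta\}.$$
For $k\in I_\delta$, separate $x_k$ from $C_{k+1}$ at its nearest point. By (3.2), this gives an affine function $\ell_k$ with $\|\nabla\ell_k\|=1$ and
$$\ell_k(x_k)\ge\delta/\kappa,\qquad\ell_k\le0\text{ on }C_{k+1},\qquad\ell_k\le\operatorname{dist}(\cdot,\Omega).\tag{3.5}$$
Finally,
$$N(\varepsilon)\le2+2\,\#\{k\text{ even}:\delta_k>\varepsilon\}.\tag{3.6}$$

The exponent $\gamma_d$ comes from the following geometric lemma.

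**Lemma 3.5.** *Let $m=d-1\ge2$ and $\Lambda,V\ge1$. Let $q_1,\dots,q_M\in\mathbb R^m$, and let $\ell_1,\dots,\ell_M$ be affine with $\frac12\le\|\nabla\ell_k\|\le1$. Suppose that*
$$\ell_k(q_k)\ge1,\qquad\ell_k(q_j)\le0\ \ (j>k),\qquad\ell_k(q_j)\le\Lambda\ \ (\text{all }j).$$
*Suppose also that $\sum_i\|q_{k_{i+1}}-q_{k_i}\|^2\le V$ for every increasing sequence of indices. Then $M\le KV^{\gamma_d}$, where $K$ depends only on $d$ and $\Lambda$.*

*Proof.* Constants in this proof depend only on $d$ and $\Lambda$. Put $X=\operatorname{conv}\{q_1,\dots,q_M\}+\mathbb B_1$ and $X_k=X-q_k$. Then $\ell_k\le\Lambda+1$ on $X$, and
$$0\in X_k^\circ\subset\mathbb B_1,\qquad\nabla\ell_k/\Lambda\in X_k^\circ.$$
By Lemma 2.2, $X_k^\circ$ contains a translate of an ellipsoid $E_k$ centered at $0$ and is contained in $2mE_k$. Hence the symmetric set $W_k=\frac1{2m}E_k^\circ$ lies in $X_k$.

Let the semi-axes of $E_k$ be $1/b_{k1}\ge\dots\ge1/b_{km}$. Then $b_{ki}\ge1$ for all $i$, and $b_{k1}\le4m\Lambda$. Define
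$$\chi(b,\rho)=\min\{1,\max\{b/\rho,1/b\}\},\qquad\chi_k(\rho)=\prod_{i=2}^m\chi(b_{ki},\rho).$$
The rest of the proof is divided into 2 steps.

**Claim 1.** For $1\le\rho\le\sqrt V$, we have $\sum_k\rho^2\chi_k(\rho)\le KV$.

*The proof of Claim 1.* Put $\phi_k=\max\{0,\ell_1,\dots,\ell_{k-1}\}$ and
$$\Phi_k(v)=\min_{x\in X}\Big\{\phi_k(x)+\frac{\|v-x\|^2}{2\rho}\Big\}.$$
Then $\Phi_1\le\dots\le\Phi_{M+1}\le\Phi_1+\Lambda+1$.

Let $\omega=1/(8\Lambda)$. Let $Z_k$ be the set of points $v=p+\rho\xi$ with
$$p=q_k+\omega h,\quad h\in W_k\cap\mathbb B_\rho,\qquad\xi=\nabla\ell_k+\omega\zeta,\quad\zeta\in X_k^\circ.$$
Fix such a point. Since $\phi_k(q_k)=0$, convexity gives $\phi_k(p)\le\omega(\Lambda+1)\le\frac14$. Hence $\Phi_k(v)\le\frac\rho2\|\xi\|^2+\frac14$.

Since $-h\in X_k$, we have $\ell_k(p)\ge1-\omega\Lambda=\frac78$ and $\langle\zeta,h\rangle\ge-1$. Thus, for $x\in X$,
$$\phi_{k+1}(x)-\langle\xi,x-p\rangle\ge\ell_k(p)-\omega\langle\zeta,x-p\rangle\ge\tfrac78-\omega-\omega^2\ge\tfrac58.$$
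Expanding $\|v-x\|^2$ gives $\Phi_{k+1}(v)\ge\frac\rho2\|\xi\|^2+\frac58$. So $\Phi_{k+1}-\Phi_k\ge\frac38$ on $Z_k$, and each point lies in at most $6\Lambda$ of the sets $Z_k$.

The convex set $Z_k$ contains a translate of $\omega[(W_k\cap\mathbb B_\rho)+\rho E_k]$. Along the $i$th axis of $E_k$, the latter symmetric set extends to a distance of at least
$$\frac\omega{2m}\max\{\min\{b_{ki},\rho\},\rho/b_{ki}\}=\frac{\omega\rho}{2m}\chi(b_{ki},\rho).$$
Since $\chi(b_{k1},\rho)\ge1/(4m\Lambda)$, it follows that $|Z_k|\ge c\rho^m\chi_k(\rho)$.

On the other hand, $Z_k\subset q_k+\mathbb B_{2\rho}$. A maximal $\rho$-separated subset of the points $q_k$ has at most $1+V/\rho^2\le2V/\rho^2$ elements. Therefore $|\bigcup_kZ_k|\le KV\rho^{m-2}$. Comparing volumes proves the claim.

**Claim 2.** Let $J=\lceil(d-2)/2\rceil$ and $\rho_j=V^{2^{-j}}$. Then $\max_{1\le j\le J}\rho_j^2\chi_k(\rho_j)\ge V^{1-\gamma_d}$ for every $k$.

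*The proof of Claim 2.* The case $V=1$ is trivial. Let $V>1$, and take the weights $\sigma_1=2^{1-J}$ and $\sigma_j=2^{j-1-J}$ for $2\le j\le J$. Their partial sums are $\sigma_1+\dots+\sigma_i=2^{i-J}$. For $x\ge0$,
$$-\sum_j\sigma_j\log_V\chi(V^x,\rho_j)=\sum_j\sigma_j\min\{x,\max\{2^{-j}-x,0\}\}.$$
The right side is piecewise linear and vanishes at $0$ and on $[\frac12,\infty)$. Its remaining breakpoints are among $x=2^{-i-1}$, $1\le i\le J$, where it equals $2^{i-J}2^{-i-1}=2^{-J-1}$. So it never exceeds $2^{-J-1}$.

Also $\sum_j\sigma_j\log_V\rho_j^2=(J+1)2^{-J}$. As $\chi_k$ has $d-2$ factors,
$$\prod_j\big(\rho_j^2\chi_k(\rho_j)\big)^{\sigma_j}\ge V^{(2J+4-d)2^{-J-1}}=V^{1-\gamma_d}.$$
This proves the claim, since the weights sum to one.

Summing Claim 1 over $\rho_1,\dots,\rho_J$ and using Claim 2 gives $MV^{1-\gamma_d}\le JKV$. ∎

*Proof of Theorem 3.2.* We show that $\#I_\delta\le K(D/\delta)^{\gamma_d}$ for $0<\delta\le D$.

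Put $\tau(x)=\langle x^*-a,x-x^*\rangle/D$. This affine function has a unit gradient, is nonnegative on $\Omega$, and is nonpositive at each $x_k$. Hence $-2\delta\le\tau(x_k)\le0$ for $k\in I_\delta$. Divide this slab into $\lceil8\kappa\rceil$ slabs of thickness at most $\delta/(4\kappa)$.

Consider any finite set of indices in $I_\delta$ whose iterates lie in one of these slabs. Let $q_k$ be the orthogonal projection of $x_k$ onto a boundary hyperplane of that slab. On this hyperplane, put
$$\tilde\ell_k=\frac{2\kappa}\delta\Big(\ell_k-\frac\delta{4\kappa}\Big).$$
By (3.5), for the indices under consideration,
$$\tilde\ell_k(q_k)\ge1,\qquad\tilde\ell_k(q_j)\le0\ \ (j>k),\qquad\tilde\ell_k(q_j)\le4\kappa\ \ (\text{all }j).$$
By (3.3) and (3.4), every increasing subsequence satisfies $\sum_i\|q_{k_{i+1}}-q_{k_i}\|^2\le4D\delta$. Thus, after discarding the last index,
$$(4D\delta)^{-1/2}\le\|\nabla\tilde\ell_k\|\le2\kappa/\delta.$$

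For $i\ge0$, put $\varsigma=2^{1-i}\kappa/\delta$, and collect the indices with $\varsigma/2<\|\nabla\tilde\ell_k\|\le\varsigma$. If there are any, dilate the hyperplane by the factor $\varsigma$. Lemma 3.5 then applies with $\Lambda=4\kappa$ and
$$V=4D\delta\varsigma^2=16\kappa^24^{-i}D/\delta\ge1.$$
Since $\gamma_d>0$, summing over $i$ and over the slabs gives the bound on $\#I_\delta$.

We have $\delta_k\le D$ by (3.4). Summing over $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ and using (3.6) proves the estimate for $N(\varepsilon)$. The estimate for $\|x_k-x^*\|$ then follows from (3.4). ∎

*Proof of Theorem 3.3.* After a translation and a dilation, we may assume that $\mathbb B=\mathbb B_1$ and $0\in\Omega$. For $0<\delta\le1$, let $n(a,\delta)$ be the supremum of the lengths of sequences $\xi_1,\dots,\xi_n\in\mathbb B_1$ that admit unit vectors $\nu_i$ with
$$\begin{gathered}\|\xi_i-a\|\le\operatorname{dist}(a,\Omega),\qquad\operatorname{dist}(\xi_i,\Omega)\le2\delta,\\ \langle\nu_i,\xi_i-x\rangle\ge\delta/\kappa,\quad\forall x\in\Omega\cup\{\xi_{i+1},\dots,\xi_n\}.\end{gathered}\tag{3.7}$$
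By (3.5), $\#I_\delta\le n(a,\delta)$. The proof is divided into 2 steps.

**Claim 1.** There is a measurable function $\Gamma_\delta$ with $n(a,\delta)\le\Gamma_\delta(a)$, whose mean over $\mathbb B_1$ is bounded in terms of $d$ and $\kappa$ alone.

*The proof of Claim 1.* The function
$$\psi(v)=\tfrac12\big(\|v\|^2-\operatorname{dist}(v,\Omega)^2\big)$$
is convex, being a supremum of affine functions. For $v$ in the interior of $\mathbb B_2$, put
$$M(v)=\{h:\ v\pm h\in\mathbb B_2,\ \psi(v+h)+\psi(v-h)-2\psi(v)\le\delta/\kappa\}.$$
This is a symmetric convex set of positive volume, and it does not depend on $a$. Define
$$\Gamma_\delta(a)=8\kappa(40d\kappa)^d\int_{\mathbb B_2}\frac{\mathbf 1\{a-v\in320d\kappa^2M(v)\}}{|M(v)|}\,dv.$$
Integrating first in $a$, we see that the mean of $\Gamma_\delta$ over $\mathbb B_1$ is at most $8\kappa(25600d^2\kappa^3)^d$.

Now take a sequence satisfying (3.7), and put
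$$b_i(v)=\tfrac12\big(\operator{dist}(v,\Omega)^2-\|v-\xi_i\|^2\big),\qquad\hat b_i=\max\{0,b_{i+1},\dots,b_n\}.$$
Then $b_i+\psi$ is affine, and $b_i\le4\delta$ on $\mathbb B_2$. The function $b_i-\hat b_i$ is concave, because
$$(b_i-\hat b_i)(v)=\inf\big\{\tfrac12(\|v-x\|^2-\|v-\xi_i\|^2):x\in\Omega\cup\{\xi_{i+1},\dots,\xi_n\}\big\}.$$
By (3.7), it is at least $\delta/\kappa$ at the point $\bar v_i=\xi_i+\nu_i\in\mathbb B_2$.

The compact convex set $Y_i=\{v\in\mathbb B_2:b_i(v)\ge0\}$ contains $a$ and $\bar v_i$, and it has nonempty interior. On $Y_i$ we have $b_i-\hat b_i\ge-4\delta$. By concavity,
$$b_i-\hat b_i\ge\frac\delta{2\kappa}\quad\text{on}\quad Z_i=\bar v_i+\frac1{10\kappa}(Y_i-\bar v_i)\subset Y_i.\tag{3.8}$$
Thus $\hat b_{i-1}-\hat b_i\ge\delta/(2\kappa)$ on $Z_i$. Since $0=\hat b_n\le\dots\le\hat b_0\le4\delta$ on $\mathbb B_2$, each point lies in at most $8\kappa$ of the sets $Z_i$.

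By Lemma 2.2, choose $\bar c_i+E_i\subset Z_i\subset\bar c_i+dE_i$. Then $Y_i-Y_i\subset20d\kappa E_i$. For $v\in Z_i'=\bar c_i+\frac12E_i$, we assert that
$$\frac1{16\kappa}E_i\subset M(v)\subset20d\kappa E_i.\tag{3.9}$$

The second difference in the definition of $M(v)$ equals $2b_i(v)-b_i(v+h)-b_i(v-h)$. It is at most $8\delta$ for $h\in\frac12E_i$, is convex in $h$, and vanishes at $h=0$. This gives the first inclusion. If $h\in M(v)$, then (3.8) gives $b_i(v+h)+b_i(v-h)\ge0$. So one of $v\pm h$ lies in $Y_i$, which gives the second inclusion.

Since $a,v\in Y_i$, (3.9) yields
$$a-v\in320d\kappa^2M(v),\qquad|M(v)|\le(40d\kappa)^d|Z_i'|.$$
Hence the integrand defining $\Gamma_\delta(a)$ has integral at least $(40d\kappa)^{-d}$ over each $Z_i'$. Summing over $i$ and using the overlap bound, we get $n\le\Gamma_\delta(a)$.

**Claim 2.** Statements (i)–(iii) hold.

*The proof of Claim 2.* By (3.6), for every integer $L\ge0$,
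$$N(2^{-L})\le2+2\sum_{i=1}^Ln(a,2^{-i})\le2+2\sum_{i=1}^L\Gamma_{2^{-i}}(a).\tag{3.10}$$
Together with Claim 1, this proves (i).

For rational $q'>1$, the series $\sum_i\Gamma_{2^{-i}}(a)/(i\log^{q'}(i+1))$ has a finite mean. So it converges for almost every $a$. For such $a$, (3.10) gives $N(2^{-L})=O(L\log^{q'}L)$. Taking $q'<q$ and using (3.4) proves (ii).

By Fatou's lemma, for almost every $a$, all the numbers $\Gamma_{2^{-i}}(a)$ are finite and have a finite lower limit. For such $a$, there is an integer $n_0$ such that the set
$$\{\delta\in(0,1]:n(a,\delta)\le n_0\}$$
accumulates at $0$. Membership in this set means that no sequence of length $n_0+1$ satisfies (3.7). If $\Omega$ is semialgebraic, Lemma 2.4 shows that the set contains an interval $(0,\delta_0)$. Then (3.10) gives $N(2^{-L})\le2n_0L+O(1)$, and (3.4) proves (iii). ∎

## 4. Worst-Case Examples

This section shows that the orders in Theorem 3.2 and Theorem 3.3(i) cannot be improved. In both examples, the iterates are computed exactly, and
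$$H_1=H_2=C=Q=\mathbb R^d,\qquad A=T=I,\qquad g=0,\qquad S=P_\Omega.$$
Thus (E) holds on all of $\mathbb R^d$ with $\kappa_0=1$.

**Example 4.1.** Let $f=0$ and $\theta_k=0$ for all $k$. The iterates stay on the segment $[a,x^*]$, and $\operatorname{dist}(x_k,\Omega)=(1-\eta/2)^{k-1}D$. Hence every anchor outside $\Omega$ requires order $\log(1/\varepsilon)$ iterations.

In the second example, the equilibrium constraint is redundant. Its cuts nevertheless lead the iterates along the boundary of $\Omega$, where the cuts of $S$ have little effect.

**Theorem 4.2.** *Let $d\ge3$. There are $c>0$ and an unbounded geometric progression of integers $M$, both depending only on $d$, with the following property. For each such $M$, there are a polytope $\Omega$, a point $x_0$, and a pseudomonotone $500$-Lipschitz operator $G$ vanishing on $\Omega$, such that Algorithm 1 with*
$$f(x,y)=\langle G(x),y-x\rangle,\quad a=0,\quad\lambda_0=1,\quad\beta\ge\tfrac25,\quad\theta_1=-1,\quad\theta_k=0\ \ (k\ge2)$$
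*has $1\le D\le2$ and satisfies*
$$\min_{1\le k\le M}\operatorname{dist}(x_k,\Omega)\ge cM^{-1/\gamma_d},\qquad\|x_M-x^*\|\ge cM^{-1/(2\gamma_d)}.$$
*SIEM with the same data and parameters produces the same first $M$ iterates.*

The constant $\kappa$ of Lemma 3.4 is the same for all these instances. Since the values of $M$ form a geometric progression, the worst-case value of $N(\varepsilon)$ has order $\varepsilon^{-\gamma_d}$ for all small $\varepsilon$.

*Proof.* Put $J=\lceil(d-2)/2\rceil$. Let $n$ be a large power of $2$, and set $V=n^{2^{J+1}}$ and $M=V^{\gamma_d}$. The proof is divided into 3 steps.

**Claim 1.** There are points $q_1=0,q_2,\dots,q_M\in\mathbb R^{d-1}$, unit vectors $\nu_k$, and numbers $0=h_1<\dots<h_M=O(V)$ such that $\|q_M\|\ge\sqrt V/2$ and
$$\langle\nu_k,q_k-q_l\rangle\ge20,\qquad\|q_l-q_k\|^2\le|h_l-h_k|\qquad(l\ne k).\tag{4.1}$$
Moreover, the ratio of two consecutive gaps $h_{k+1}-h_k$ lies in $[\frac12,2]$.

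*The proof of Claim 1.* For $1\le j\le J$, put $n_j=V^{2^{-j-1}}$, so that $n_{j-1}=n_j^2$ for $j\ge2$. Let the $j$th grid be $\{0,\dots,n_j-1\}^2$. If $d$ is odd, replace the last grid by $\{0,\dots,n_J-1\}$. The grids have $d-2$ coordinates in total, and their sizes $L_j$ satisfy $L_1\cdots L_J=M$.

Enumerate the square grids by Lemma 2.3, and the one-dimensional grid in increasing order. In either case,
$$\|e_j(i)-e_j(i')\|^2\le20(n_j^2/L_j)|i-i'|.$$
Define
$$i_j(k)=\Big\lfloor\frac{k-1}{L_{j+1}\cdots L_J}\Big\rfloor,\qquad m_j(k)=e_j\big(i_j(k)\bmod L_j\big),$$
$$q_k=\Big(n_1m_1(k),\dots,n_Jm_J(k),\sum_j\|m_j(k)\|^2\Big),\qquad h_k=\sum_j\frac{n_j^4}{L_j}\,i_j(k).$$
Then $h_M\le\sum_jn_j^4L_1\cdots L_{j-1}=JV$, and $\|q_M\|\ge n_1(n_1-1)\ge\sqrt V/2$.

The vector $(2m_1(k)/n_1,\dots,2m_J(k)/n_J,-1)$ has norm at most $2\sqrt d$. Its inner product with $q_k-q_l$ is $\sum_j\|m_j(k)-m_j(l)\|^2\ge1$. Let $\nu_k$ be its normalization.

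Next, $\|q_l-q_k\|^2=O\big(\sum_jn_j^2\|m_j(l)-m_j(k)\|^2\big)$. If $j=1$ or $i_{j-1}(l)=i_{j-1}(k)$, the $j$th term is at most $20(n_j^4/L_j)|i_j(l)-i_j(k)|$. Otherwise, it is at most
$$2n_j^4=2n_{j-1}^2\le2(n_{j-1}^4/L_{j-1})|i_{j-1}(l)-i_{j-1}(k)|.$$
Hence $\|q_l-q_k\|^2=O(|h_l-h_k|)$. Multiplying the $q_k$ by $40\sqrt d$ and the $h_k$ by a large constant gives (4.1).

Finally, replace the $k$th gap by $\sum_i2^{-|i-k|}(h_{i+1}-h_i)$. No gap decreases, their sum grows by a factor of at most $3$, and consecutive gaps have the required ratio. This proves the claim.

We now define the instance. Put $\sigma=10^{-4}$ and
$$\delta=\sigma/h_M,\qquad\tau_k=\delta h_k/h_M,\qquad\Delta_k=\tau_{k+1}-\tau_k.$$
By Claim 1, $\delta\le\sigma$ and $\delta$ has order $1/V$. Also,
$$\|\delta q_l-\delta q_k\|^2\le\sigma|\tau_l-\tau_k|\le\sigma\delta.\tag{4.2}$$
In $\mathbb R\times\mathbb R^{d-1}$, define
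$$p_k=\big(\sqrt{1+\tau_k-\|\delta q_k\|^2},\ \delta q_k\big),\qquad\omega_k=(1+3\delta,\ \delta q_k-\delta\nu_k),$$
and let $\Omega=\operatorname{conv}\{\omega_1,\dots,\omega_M\}$.

The first coordinate of $p_k$ lies in $[1,1+\delta/2]$. The first coordinates of $p_l$ and $p_k$ differ by at most $\frac12|\tau_l-\tau_k|+\sqrt{\sigma\delta}\,\|\delta q_l-\delta q_k\|$. Hence
$$\|p_k\|^2=1+\tau_k,\qquad\|p_l-p_k\|^2\le2\sigma|\tau_l-\tau_k|.\tag{4.3}$$
For $k<M$, put
$$\rho_k=\frac{\langle p_{k+1},p_{k+1}-p_k\rangle}{\|p_{k+1}\|^2},\qquad p_k'=p_k+\tfrac43\rho_kp_{k+1}.$$
By (4.3), $0.499\Delta_k\le\rho_k\le0.501\Delta_k$. Consequently,
$$\|p_k'-p_k\|\le\Delta_k,\qquad1.3\Delta_k\le\|p_k'\|^2-\|p_k\|^2\le1.4\Delta_k.\tag{4.4}$$

**Claim 2.** There is a pseudomonotone $500$-Lipschitz operator $G$ that vanishes on $\Omega$ and satisfies
$$G(p_k)=-\tfrac43\rho_kp_{k+1},\qquad G(p_k')=-2\rho_kp_{k+1}\qquad(k<M).$$

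*The proof of Claim 2.* Call $p_k$ and $p_k'$ the *nodes of index $k$*, for $k<M$. By (4.4) and the ratio condition, $\|p_k'\|^2$ is at least $0.3\Delta_k$ above $\|p_{k+1}\|^2$. If $k+2\le M$, it is at least $0.2\Delta_{k+1}$ below $\|p_{k+2}\|^2$. Using the ratio condition again, the squared norm of a node of index $k$ differs from that of every other node by at least $\Delta_k/10$.

Let $p$ and $\tilde p$ be nodes of indices $k$ and $l$, with $\Delta=\|\tilde p\|^2-\|p\|^2>0$. Then $\Delta_k,\Delta_l\le10\Delta$, and
$$|\tau_l-\tau_{k+1}|\le\Delta+1.4\Delta_l+\Delta_k\le25\Delta.$$
By (4.3) and (4.4), $\|\tilde p-p_{k+1}\|^2\le2\Delta_l^2+100\sigma\Delta\le\Delta/2$. Therefore
$$\langle p_{k+1},\tilde p-p\rangle\ge\tfrac12\big(\Delta-\|\tilde p-p_{k+1}\|^2\big)\ge\frac{\Delta_k+\Delta_l}{80}.\tag{4.5}$$
For $x\in\Omega$, (4.2)–(4.4) give
$$\langle p_{k+1},x\rangle\ge1+2.9\delta,\qquad\langle p_{k+1},p\rangle\le1+1.2\delta.\tag{4.6}$$

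List the nodes as $\xi_1,\xi_2,\dots$ in order of increasing norm, and let $G_i$ be the value prescribed at $\xi_i$. If $\xi_i$ has index $k$, put $r_i=\Delta_k/400$ and $U_i=\xi_i+\mathbb B_{2r_i}$. By (4.5) and (4.6), there is an affine function $\varphi_i$ with gradient $G_i$ that is positive on $U_i$ and negative on $\Omega$ and on every $U_{i'}$ with $i'>i$. In particular, these balls are disjoint.

Choose positive weights $W_i$, starting from the last one, such that $W_i\varphi_i>W_{i'}\varphi_{i'}$ on $U_i$ for all $i'>i$. The convex Lipschitz function
$$\max\{0,W_1\varphi_1,W_2\varphi_2,\dots\}$$
then equals $W_i\varphi_i$ on $U_i$ and vanishes near $\Omega$. Convolve it with a smooth probability density of sufficiently small support. The result $\Psi$ is convex and has a Lipschitz gradient. Moreover, $\nabla\Psi=0$ on $\Omega$, and $\nabla\Psi=W_iG_i$ on $\xi_i+\mathbb B_{r_i}$.

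Take $\vartheta>0$ so small that $\vartheta W_i<1$ for all $i$ and $\vartheta\nabla\Psi$ is $1$-Lipschitz. Set
$$G(x)=\vartheta\nabla\Psi(x)+\sum_i(1-\vartheta W_i)\max\Big\{0,1-\frac{\|x-\xi_i\|}{r_i}\Big\}G_i.$$
Then $G(\xi_i)=G_i$ and $G=0$ on $\Omega$. The summands have disjoint supports, and $\|G_i\|/r_i\le404$, so $G$ is $500$-Lipschitz. At each point, $G$ is a positive multiple of the monotone operator $\nabla\Psi$. Hence $G$ is pseudomonotone, and $f$ satisfies (A1)–(A4) with $c_1=c_2=250$.

**Claim 3.** If $x_0=p_1$, then $x_k=p_k$ for $2\le k\le M$.

*The proof of Claim 3.* Since $\theta_1=-1$, we have $w_1=p_1$. Suppose that $k<M$, $w_k=p_k$, $\lambda_{k-1}=1$, and $p_l\in C_k$ for all $l\ge k$. The trial stepsize $1$ gives
$$y_k=p_k',\qquad s_k=z_k=p_k+2\rho_kp_{k+1}.$$
The two sides of (3.1) are $\frac12\|G(p_k)\|^2$ and $\frac54\beta\|G(p_k)\|^2$. So the test is passed, and the stepsize rule of SIEM also keeps the value $1$.

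By the definition of $\rho_k$, the cut $\|x-s_k\|\le\|x-w_k\|$ is
$$\langle p_{k+1},x-p_{k+1}\rangle\ge0.\tag{4.7}$$
By (4.3), every $p_l$ with $l>k$ satisfies it.

For the other cut, the first coordinate of $s_k-\omega_k$ lies in $[-3\delta,0]$, and its remaining part is $\delta\nu_k+2\rho_k\delta q_{k+1}$. Let $x$ be $p_l$ or $\omega_l$, with $l\ne k$. The first coordinate of $x-\omega_k$ lies in $[-3\delta,0]$, and its remaining part is within $2\delta$ of $\delta(q_l-q_k)$. By (4.1) and (4.2),
$$\langle s_k-\omega_k,x-\omega_k\rangle\le9\delta^2-18\delta^2+2\delta\sqrt{\sigma\delta}\,(\sqrt{\sigma\delta}+2\delta)<0.$$
It follows that $P_\Omega(s_k)=\omega_k$ and $\|p_l-\omega_k\|\le\|p_l-s_k\|$. Since $t_k=(1-\eta)s_k+\eta\omega_k$, we get $\|p_l-t_k\|\le\|p_l-s_k\|$.

Thus $p_l\in C_{k+1}$ for all $l>k$. The point $p_{k+1}$ has the least norm in the half-space (4.7), so $x_{k+1}=p_{k+1}$. This completes the induction.

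Comparing first coordinates gives $\operatorname{dist}(x_k,\Omega)\ge2\delta$ for $1\le k\le M$. The polytope $\Omega$ lies in the hyperplane with first coordinate $1+3\delta$ and contains $\omega_1$. Hence the remaining part of $x^*$ has norm at most $\delta$. Therefore $1\le D\le2$, and
$$\|x_M-x^*\|\ge\delta(\sqrt V/2-1).$$
Since $\delta$ has order $1/V=M^{-1/\gamma_d}$, the theorem follows. ∎

## 5. Conclusion

Under condition (E) in $\mathbb R^d$, $d\ge3$, the shrinking extragradient method with alternated inertia needs order $\varepsilon^{-\gamma_d}$ iterations in the worst case. Averaged over anchors in a ball, it needs only $O(\log(1/\varepsilon))$ iterations. The upper bounds hold for every nested projection scheme satisfying (3.2), whatever additional valid cuts it stores.

Our bound on the average has a constant that grows faster than exponentially in $d$, so it describes the dependence on the accuracy and does not predict practical iteration counts. The theorems do not cover inertia in every iteration. The lower bound uses an operator that is only shown to be pseudomonotone, and we leave open whether the exponents are smaller for monotone data.
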